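\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\dotp}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Hodges--Lehmann efficiency bound for Tukey's median of subsample means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hodges--Lehmann estimator is at least $86.4\%$ as efficient as the sample mean at every symmetric density on the line. We ask what guarantee of this kind holds for Tukey's median of all averages of $m$ observations in $\R^d$, with efficiency measured by the constant in the sub-Gaussian tail. For odd $m$ there is none. For even $m$, the least efficiency over centrally symmetric laws with finite covariance tends to $1$ as $m\to\infty$, uniformly in the dimension. The loss is asymptotic to $2/(3m)$ on the line and is at least $c\log(m)/m$ in every higher dimension.

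We also prove a finite-sample bound that is uniform over all such laws. Its optimal tail constant is $2$, and it becomes $1$ if the marginals are unimodal. Subsample means are not uniformly close to Gaussian on these classes, so the proofs use a maximum principle and a correlation inequality in place of the central limit theorem.
\end{abstract}

\section{Introduction}

A robust estimator of location is easier to recommend if it can never lose much against the sample mean. The best known guarantee of this kind is due to Hodges and Lehmann \cite{HL56,HL63}: the median of the pairwise averages has asymptotic efficiency at least $108/125$ at every symmetric density. Multivariate analogues are available for rank procedures built on asymptotically normal statistics \cite{HP,DBS}. We know of none for an estimator based on half-space depth.

Let $\mathcal P_d$ be the set of laws on $\R^d$ that are centrally symmetric about a point $\mu$ and have a finite nonsingular covariance matrix $\Sigma$. Let $X_1,\dots,X_N$ be an i.i.d.\ sample from $P\in\mathcal P_d$, write $\bar X_J$ for the average over an index set $J$, and put
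\[
D_{N,m}(y)=\inf_{\|u\|=1}\binom Nm^{-1}\sum_{|J|=m}I\{\dotp{\bar X_J-y}{u}\ge0\}.
\]
We call the maximizers of $D_{N,m}$ the \emph{deepest points} and denote their set by $\mathcal M_{N,m}$. The case $m=1$ gives Tukey's median, whose limit law is in general not normal \cite{Masse}. The case $d=1$ gives the generalized Hodges--Lehmann estimator \cite{Serfling,DR,Minsker}.

The general construction is due to Minsker and Yao \cite{MY}. They consider an elliptical law with polynomially decaying characteristic function and let $m\to\infty$. They show that the estimator then has the same limit law as the sample mean, and that its deviations at confidence level $1-e^{-t}$ are governed by $(2+o(1))\sqrt{2t/N}$, where the $o(1)$ term depends on the law. These results fix the distribution and increase the order, which makes the subsample means nearly Gaussian. A bound in the spirit of Hodges and Lehmann has to fix the order first. This leads to our question: \emph{for a given $m$, how inefficient can the estimator be at the least favorable symmetric law?}

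There are two obstacles to a sharp answer. First, the normalized subsample mean can resemble any symmetric infinitely divisible law with finite covariance, however large $m$ is. Second, sharp bounds in every single direction do not combine into a sharp multivariate bound. Comparing the depth of the estimator with that of $\mu$ costs a factor $2$, and a generic aggregation of directional estimates costs Jung's factor $\sqrt{2d/(d+1)}$; see \cite{GHP}. We show that, for large even $m$, maximizing the depth incurs neither loss.

\subsection{Preview of the main results}

Let $\|y\|_\Sigma=\|\Sigma^{-1/2}y\|$. Define $\kappa_m(P)$ as the infimum of all $k$ such that, for every sequence $t=t_N$ with $1\ll t\ll N$,
\[
\PP\Big(\max_{y\in\mathcal M_{N,m}}\|y-\mu\|_\Sigma>k\sqrt{2t/N}\Big)\le e^{-t}\quad\text{for all large }N.
\]
The corresponding constant for the Gaussian sample mean is $1$. We call $P$ \emph{regular} if, on some interval $(-x_0,x_0)$, the variables $\dotp{\bar X_{\{1,\dots,m\}}-\mu}{u}$, $\|u\|=1$, have densities that are jointly continuous in $(u,x)$. This is a purely qualitative condition. The worst-case efficiency is
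\[
\eff(m,d)=\inf\{\kappa_m(P)^{-2}:\ P\in\mathcal P_d\text{ regular}\}.
\]
For $d=1$ this is the usual ratio of asymptotic variances (Remark~\ref{rem:pitman}), so $\eff(2,1)=108/125$.

Theorem~\ref{th:eff} shows that $\eff(m,d)=0$ for odd $m$, whereas along even $m$
\[
\eff(m,1)=1-\frac{2+o(1)}{3m},\qquad \lim_{m\to\infty}\ \inf_{d\ge1}\ \eff(m,d)=1.
\]
Theorem~\ref{th:finite} drops regularity and lets the law depend on $N$. The optimal constant in front of $\sqrt{2t/N}$ then becomes $2$.

Section~\ref{sec:ineq} contains the deterministic inequalities behind these results, and Section~\ref{sec:stat} applies them to the estimator. All proofs are in the appendices.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on parameters. We write $Z$ for a standard normal variable independent of everything else, $\phi_\tau$ for the density of $\tau Z$, and $x_+=\max(x,0)$. We set $\sgn 0=0$ and $\infty\cdot0=0$.

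By affine equivariance we take $\mu=0$ and $\Sigma=I_d$, except in explicit examples. Let $\mathcal G$ be the set of odd functions $g$ with $\E g^2(X)\le1$, and put
\[
S_u=\frac1{\sqrt m}\sum_{i=1}^m\dotp{X_i}{u},\qquad Y_g=\frac1{\sqrt m}\sum_{i=1}^mg(X_i),\qquad \theta=\sqrt{\frac{2tm}N}.
\]
Finally, $U_{N,m}(u,x)$ is the fraction of $m$-element sets $J$ with $\sqrt m\dotp{\bar X_J}{u}\ge x$.

\section{A maximum principle for the linearized depth}\label{sec:ineq}

For $g\in\mathcal G$, $u\in\R^d$ and $\tau>0$, define
\begin{gather*}
W(u,\tau)=\tfrac12\E\big[Y_g\sgn(S_u+\tau Z)\big],\qquad f(u,\tau)=\E\phi_\tau(S_u),\\
q(u,\tau)=\E e^{-S_u^2/(2\tau^2)}=\sqrt{2\pi}\,\tau f(u,\tau).
\end{gather*}
The functions $W$ and $q$ are homogeneous of degree $0$ in $(u,\tau)$, and $f$ is homogeneous of degree $-1$. Moreover, $W$ is odd in $u$, satisfies $|W|\le1/2$, and is also defined at $\tau=0$. For regular $P$ we write $f(u,0)=\lim_{\tau\to0}f(u,\tau)$ for the density of $S_u$ at zero, and set
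\[
L_g(z)=\max_{u\ne0}\big[W(u,0)-f(u,0)\dotp zu\big].
\]
If $P$ is perturbed to $(1+\vartheta g)P$, the depth of $\vartheta z$ becomes $\frac12-\vartheta\sqrt m\,L_g(z)$ to first order, while the mean moves by at most $\vartheta$. We therefore want to show that the minimizers of $L_g$ have norm not much larger than $1$. The noise level $\tau$ does not appear in this problem, but we will maximize over it as well.

In the rest of this section $m$ is even. Put $\varphi(s)=\E\cos(s\dotp Xu/\sqrt m)$ and $d\omega=(2\pi)^{-1}e^{-\tau^2s^2/2}ds$. Then $f=\int\varphi^md\omega$ is nonincreasing in $\tau$. The characteristic function of $S_u+\tau Z$ is nonnegative, so for $\|u\|=1$
\begin{equation}\label{eq:flower}
f(u,\tau)\ge\frac1{2\pi}\int\Big(1-\frac{(1+\tau^2)s^2}2\Big)_+ds\ge\frac{0.3}{\sqrt{1+\tau^2}}.
\end{equation}
Since $\omega(\R)=f/q$, H\"older's inequality gives
\begin{equation}\label{eq:beta}
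\beta(u,\tau):=\frac m{m-1}\,\frac{\int|\varphi|^{m-1}d\omega}{\int\varphi^md\omega}\le\frac m{m-1}\,q(u,\tau)^{-1/m}.
\end{equation}

\begin{theorem}\label{th:grad}
Let $m$ be even, $g\in\mathcal G$, $\|v\|=1$ and $w\in\R$. At a point $(u,\tau)$ with $\tau>0$, define $a$ and $b$ by
\[
af=\partial_vW-w\,\partial_vf,\qquad bf=\partial_{\tau^2}W-w\,\partial_{\tau^2}f,
\]
where $\partial_v$ is the derivative in $u$ in the direction $v$. Then $a^2\le\beta^2+4\beta wb$.
\end{theorem}

For sufficiently smooth laws this inequality locates the minimizers of $L_g$ directly.

\begin{corollary}\label{cor:smooth}
Let $m$ be even, and suppose that $|\E e^{i\dotp\xi X}|=O(\|\xi\|^{-\alpha})$ with $\alpha(m-2)>3$. If $\|z\|>\sup_{u,\tau}\beta(u,\tau)$, then $L_g(rz)>L_g(z)$ for all $r>1$ and all $g\in\mathcal G$.
\end{corollary}

The supremum of $\beta$ is not bounded over all laws, because \eqref{eq:beta} gives no control at very fine scales $\tau$. The next result avoids those scales and needs no smoothness.

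\begin{theorem}\label{th:gap}
For every $\delta\in(0,1/2]$ there are $q_0,\eta\in(0,1)$ with the following property. Let $m\ge\exp(C\delta^{-5})$ be even, $P\in\mathcal P_d$, $g\in\mathcal G$ and $\|z\|\ge1+\delta$. Put $\bar f(u)=\sup\{f(u,\tau):q(u,\tau)\ge q_0\}\in(0,\infty]$ and
\[
A=\sup_{u\ne0}\big[W(u,0)-\bar f(u)\dotp zu_+\big],\quad
B=\sup_{\dotp zu<0}\big[W(u,0)+(1+\delta)\bar f(u)|\dotp zu|\big].
\]
Then $B>A+\eta$.
\end{theorem}

Informally, the half-spaces through $z$ of least mass do not contain the origin, and the margin $\eta$ depends on neither $P$ nor $d$. Depth can therefore be gained by moving inward.

\section{Statistical applications: worst-case efficiency in $\R^d$}\label{sec:stat}

We begin with the answer to the question of the introduction. It applies to every deepest point, and in particular to the barycenter used in \cite{MY}.

\begin{theorem}\label{th:eff}
\textbf{(a)} If $m$ is odd, then $\eff(m,d)=0$ for every $d$.

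\noindent In the remaining parts $m$ is even.

\noindent\textbf{(b)} $\eff(m,1)=1-\dfrac2{3m}+O\Big(\dfrac{\log m}{m^2}\Big)$.

\noindent\textbf{(c)} For every $d$,
\[
\max\big\{0.09,\ 1-C(\log m)^{-1/5}\big\}\le\eff(m,d)\le\eff(m,1).
\]
\textbf{(d)} Suppose that $P$ satisfies the decay condition of Corollary~\ref{cor:smooth} and that its standardized one-dimensional marginals have densities bounded by $M$. Then
\[
\kappa_m(P)\le\frac m{m-1}\big(5M\sqrt m\big)^{1/(m-2)}.
\]
\textbf{(e)} For $d\ge2$ and $m\ge C$, some law as in \textup{(d)}, with $M=m^6$, has $\kappa_m(P)\ge1+c\log(m)/m$.
\end{theorem}

By (d) and (e), the worst loss for $d\ge2$ over the smooth laws with $M\le m^6$ has exact order $\log(m)/m$. In view of (b), the multivariate problem does not reduce to the univariate one.

For a bound that is uniform in $P$ we have to say how ties are broken. Call a deepest point $y$ \emph{balanced} if the open half-spaces that have $y$ on their boundary and contain at most a fraction $D_{N,m}(y)$ of the subsample means cover $\R^d\setminus\{y\}$. This is a variant of the covering property studied in \cite{LN}. A balanced deepest point always exists (Lemma~\ref{lem:bal}), so a unique deepest point is balanced. For $d=1$ every deepest point is balanced.

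\begin{theorem}\label{th:finite}
For every $\eps\in(0,1)$ there is $C_\eps$ such that \textup{(a)} and \textup{(b)} hold whenever $m\ge C_\eps$ is even and $\max(d,t)\,m^2/N\le1/C_\eps$.

\noindent\textbf{(a)} For every $P\in\mathcal P_d$, with probability at least $1-e^{-t}$, all balanced deepest points satisfy
\[
\|y-\mu\|_\Sigma\le C_\eps\sqrt{\frac dN}+(2+\eps)\sqrt{\frac{2t}N}.
\]
\textbf{(b)} If all one-dimensional marginals of $P$ are unimodal, then $2+\eps$ can be replaced by $1+\eps$.

\noindent\textbf{(c)} The constant $2$ in \textup{(a)} is optimal. For any fixed $m$, any $k<2$ and any sequence $1\ll t\ll N$, there are laws in $\mathcal P_1$, depending on $N$, such that for large $N$
\[
\PP\Big(\min_{y\in\mathcal M_{N,m}}\|y-\mu\|_\Sigma>k\sqrt{2t/N}\Big)>e^{-t}.
\]
\end{theorem}

We compare this with Theorem 3 of \cite{MY}.
\begin{enumerate}
\item[(i)] Part (a) has the same factor $2$ and, up to constants, the same range of $t$. It needs neither ellipticity nor a density, and none of its constants depends on the law. On the other hand, the coefficient of $\sqrt{d/N}$ is explicit in \cite{MY}, and ours is not.
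\item[(ii)] Every elliptical law in dimension $d\ge3$ has unimodal marginals. For these laws and even $m$, part (b) gives the coefficient $1$ of $\sqrt{2t/N}$ conjectured in \cite{MY}, uniformly under two moments.
\item[(iii)] The factor $2$ in (c) is a rounding effect. For lattice data, a fluctuation of half a lattice step moves the median by a whole step.
\end{enumerate}

\section{Conclusion and discussion}

Tukey's median of subsample means has a Hodges--Lehmann guarantee exactly when the order is even, and the guarantee approaches full efficiency in all dimensions at once. Three questions remain. For $d\ge2$ we have only placed $1-\eff(m,d)$ between $c\log(m)/m$ and $C(\log m)^{-1/5}$. Our notion of efficiency concerns tails, and for $d\ge2$ we do not know whether the same limit holds for the mean squared error. Finally, symmetry enters at every step, so the results do not address the problem of \cite{GHP} for arbitrary laws with finite covariance.

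\appendix
\section{Technical background}

\subsection{Moment and concentration bounds}

We use the following known facts, in which $p\ge2$.
\begin{enumerate}
\item[(F1)] A centered U-statistic of order at most $m$ with kernel bounded by $1$ has $L_p$ norm at most $C\sqrt{pm/N}$ \cite{Hoeffding}.
\item[(F2)] Under any law on $\R^d$ and for $\zeta\in(0,1)$, the indicators of half-spaces have an $L_2$ $\zeta$-net of size at most $(C/\zeta)^{Cd}$. Consider the kernels $(I_H-I_{H'})(\bar X_J)$, with $H,H'$ half-spaces, of $L_2$ norm at most $\zeta$. For $p\ge d\log(e/\zeta)$, the supremum of the centered U-process over these kernels has $L_p$ norm at most $C(\zeta\sqrt{pm/N}+pm/N)$. This is \cite[Theorem 3.12]{Kolt} together with (F3), transferred by Hoeffding's representation \cite{Hoeffding}.
\item[(F3)] For centered functions $F$ with $|F|\le b$ and $\E F^2\le\sigma^2$, the variable $T=\sup_FN^{-1}\sum_iF(X_i)$ satisfies $T\le2\E T+\sigma\sqrt{2t/N}+2bt/N$ with probability at least $1-e^{-t}$ \cite{Bousquet}.
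\item[(F4)] Martingale differences satisfy $\|\sum_i\Delta_i\|_p^2\le(p-1)\sum_i\|\Delta_i\|_p^2$ \cite{Rio}.
\item[(F5)] If $l$ coefficients of a Rademacher sum have modulus at least $x>0$, the sum falls in a given closed interval of length $2x$ with probability at most $C/\sqrt{l+1}$ \cite{Erdos}.
\item[(F6)] For probability measures $\PP,\mathbb Q$ and an event $E$, the data processing inequality gives $\PP(E)\ge\exp\big(-(\mathrm{KL}(\mathbb Q\|\PP)+\log2)/\mathbb Q(E)\big)$.
\end{enumerate}

\subsection{A correlation inequality}

The next lemma is proved by Ginibre's duplication of variables \cite{Ginibre}. Its counterpart for Gaussian measures on lattices is due to Regev and Stephens-Davidowitz \cite{RSD}.

\begin{lemma}\label{lem:gin}
Let $\Xi=(S,Y)$ be the sum of a Poisson number of i.i.d.\ centrally symmetric vectors in $\R^2$, with $\E Y^2<\infty$. Let $T=S+\sigma Z$ with $\sigma>0$. Then $\mathrm{var}(Y\mid T=s)\ge\E[Y^2\mid T=0]$ for all $s$.
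\end{lemma}

\begin{proof}
Take a Poisson number of jumps $J_i$ at twice the rate, and independent random signs $\eps_i,\eps_i'$. By thinning, $\sum_i\frac{\eps_i+\eps_i'}2J_i$ and $\sum_i\frac{\eps_i-\eps_i'}2J_i$ are independent copies of $\Xi$; call them $\Xi$ and $\Xi'=(S',Y')$. Given the jumps, $\Xi+\Xi'$ and $\Xi-\Xi'$ are i.i.d. Hence, with $G(x,y)=(y-y_0)\phi_\sigma((x-s)/\sqrt2)$,
\[
\E\big[\big((Y-y_0)^2-Y'^2\big)\phi_\sigma(S-s)\phi_\sigma(S')\big]=\E\big[G(\Xi+\Xi')G(\Xi-\Xi')\big]\ge0.
\]
Divide by $\E\phi_\sigma(S-s)\,\E\phi_\sigma(S')$ and take $y_0=\E[Y\mid T=s]$.
\end{proof}

\subsection{Balanced deepest points}

\begin{lemma}\label{lem:bal}
Every finite collection of points has a balanced deepest point.
\end{lemma}

\begin{proof}
Suppose that there are $n$ points and that the maximal depth is $k/n$. If $k=n$, all the points coincide and the claim is clear, so let $k<n$. Write $x_j(u)$ for the $j$-th largest projection on $u$. The set of deepest points is $\mathcal M=\{y:\dotp yu\le x_k(u)\text{ for all }u\}$. Since $x_k$ is piecewise linear, finitely many of these constraints define $\mathcal M$.

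Let $y$ minimize $G(y)=\int_{\|u\|=1}(\dotp yu-x_{k+1}(u))_+du$ over $\mathcal M$, and let $\mathcal U=\{u:\dotp yu\ge x_{k+1}(u)\}$. For $u\in\mathcal U$, the half-space $\{x:\dotp{x-y}u>0\}$ contains at most $k$ points. Suppose that these half-spaces miss a point $y+v$ with $v\ne0$, so that $\dotp vu\le0$ on $\mathcal U$. All constraints that are active at $y$ belong to $\mathcal U$, so $y+sv\in\mathcal M$ for small $s>0$. The derivative of $G$ in the direction $v$ is the integral of $\dotp vu$ over $\{u:\dotp yu>x_{k+1}(u)\}$. This set is open, and it is nonempty because the depth of $y$ is less than $(k+1)/n$. The derivative is therefore negative, a contradiction.
\end{proof}

\section{Proofs of the main results}

The proofs of Lemmas~\ref{lem:smooth}, \ref{lem:lin} and \ref{lem:red} are deferred to the last three subsections.

\subsection{Proof of Theorem \ref{th:grad} and Corollary \ref{cor:smooth}}

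For $h\in\mathcal G$, put $\gamma_h(s)=\sqrt m\,\E[h(X)\sin(s\dotp Xu/\sqrt m)]$. By independence and symmetry,
\begin{align*}
\E[Y_he^{isS_u}]&=i\gamma_h\varphi^{m-1},\\
\E[Y_h^2e^{isS_u}]&=\E\big[h^2(X)\cos(s\dotp Xu/\sqrt m)\big]\varphi^{m-1}-\tfrac{m-1}m\gamma_h^2\varphi^{m-2}.
\end{align*}
The first identity gives
\begin{equation}\label{eq:W}
W=\int s^{-1}\gamma_g\,\varphi^{m-1}d\omega.
\end{equation}
Introduce the bilinear forms
\[
Q(h,h')=\E[Y_hY_{h'}\phi_\tau(S_u)],\qquad[\gamma,\gamma']=\int\gamma\gamma'\varphi^{m-2}d\omega.
\]
Both are positive semidefinite, the second because $m$ is even. Integrating the second identity against $\omega$ yields
\begin{equation}\label{eq:dom}
Q(h,h)+[\gamma_h,\gamma_h]\le\beta f.
\end{equation}
(Fourier bounds of this type are familiar for Coulomb gases and lattices \cite{FP,Ban}.)

Let $\ell(x)=\dotp xv$, which belongs to $\mathcal G$, and let $\psi(s)=s\varphi(s)$. Differentiation gives
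\[
\partial_vW=Q(g,\ell),\quad\partial_vf=-[\psi,\gamma_\ell],\quad\partial_{\tau^2}W=-\tfrac12[\psi,\gamma_g],\quad\partial_{\tau^2}f=-\tfrac12[\psi,\psi].
\]
Thus $af=Q(g,\ell)+[w\psi,\gamma_\ell]$ and $[w\psi,w\psi]=[w\psi,\gamma_g]+2wbf$. Since $2[w\psi,\gamma_g]\le[w\psi,w\psi]+[\gamma_g,\gamma_g]$, the last equation implies $[w\psi,w\psi]\le[\gamma_g,\gamma_g]+4wbf$. By the Cauchy--Schwarz inequality and \eqref{eq:dom},
\[
(af)^2\le\big(Q(g,g)+[w\psi,w\psi]\big)\big(Q(\ell,\ell)+[\gamma_\ell,\gamma_\ell]\big)\le(\beta f+4wbf)\,\beta f.
\]
This proves the theorem.

Under the assumption of the corollary, all these integrals extend continuously to $\tau=0$, $u\ne0$, and so does the theorem. The function $W-f\dotp zu$ is homogeneous of degree $0$, so it attains its maximum over $\{\tau\ge0\}\setminus\{0\}$. At a maximizer, apply the theorem with $v=z/\|z\|$ and $w=\dotp zu$. Stationarity in $u$ gives $a=\|z\|>\beta$,so $wb>0$. If $\tau>0$, then $b=0$, which is impossible. Hence $\tau=0$ and $b\le0$, which forces $\dotp zu<0$. This $u$ attains $L_g(z)$, and therefore
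\[
L_g(rz)\ge L_g(z)+(r-1)f(u,0)|\dotp zu|>L_g(z).
\]

\subsection{Proof of Theorem \ref{th:gap}}

We will keep the maximizer away from fine scales by adding a reward proportional to $q$. The key fact is that, in every direction, the cost of smoothing at some scale that is not too fine is only a small multiple of $q$.

\begin{lemma}\label{lem:smooth}
Let $m$ be even, $g\in\mathcal G$ and $u\ne0$.

\noindent\textup{(i)} For all $\tau>0$, $|W(u,0)-W(u,\tau)|\le\frac12q(u,\tau)+Cm^{-1/8}$.

\noindent\textup{(ii)} For $\lambda\in(0,1/2]$ there is $q_1=q_1(\lambda)\ge\exp(-C\lambda^{-2}\log(1/\lambda))$ such that, if $m\ge(C/(\lambda q_1))^8$, then some $\tau>0$ satisfies $q(u,\tau)\ge q_1$ and $|W(u,0)-W(u,\tau)|\le\frac\lambda5q(u,\tau)$.
\end{lemma}

Take $\lambda=\delta^2/50$, $\eta=\lambda q_1/20$ and $q_0=\eta/2$. Define
\[
R=W-f\dotp zu+\lambda\tau f\qquad\text{on}\qquad\Omega=\{(u,\tau):\tau>0,\ q(u,\tau)\ge q_0\}.
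\]
For $m\ge\exp(C\delta^{-5})$, Lemma~\ref{lem:smooth}(ii) applies. Moreover, \eqref{eq:beta} gives $\beta\le1+\delta/2$ on $\Omega$, and Lemma~\ref{lem:smooth}(i) gives
\begin{equation}\label{eq:Rup}
R\le W(u,0)-f\dotp zu+2q\qquad\text{on }\Omega.
\end{equation}
Recall that $\tau f=q/\sqrt{2\pi}$. Evaluating $R$ at the scales supplied by Lemma~\ref{lem:smooth}(ii), we get
\[
\sup_\Omega R\ge A+\lambda q_1\Big(\frac1{\sqrt{2\pi}}-\frac15\Big)>A+3\eta.
\]
We may assume that $B<\infty$, in which case $R$ is bounded above by \eqref{eq:Rup}. For small $\rho>0$, the function $R-\rho\log(1+\|u\|^2/\tau^2)$ is homogeneous of degree $0$ and tends to $-\infty$ as $\|u\|/\tau\to\infty$. It therefore attains its maximum over $\Omega$ at a point $(u,1)$, and $R>A+3\eta$ there.

Suppose first that $q=q_0$ at this point. Since $q$ is strictly increasing in $\tau$ and $f$ is nonincreasing, $f=\bar f(u)$. Now \eqref{eq:Rup} gives $W(u,0)-\bar f(u)\dotp zu>A+2\eta$. By the definition of $A$ this forces $\dotp zu<0$, and so $B>A+2\eta$.

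Otherwise the point is interior. Apply Theorem~\ref{th:grad} with $v=z/\|z\|$ and $w=\dotp zu-\lambda$. The derivatives of the penalty are at most $\rho$ in modulus, and $f\ge q_0/\sqrt{2\pi}$. Stationarity thus gives
\[
a=\|z\|+O(\rho/q_0),\qquad b=-\lambda/2+O(\rho/q_0).
\]
For small $\rho$ we have $a\ge\beta+\delta/4$ and $-\lambda\le b<0$. Hence $4\beta wb\ge a^2-\beta^2\ge\beta\delta/2$, and
\[
-\dotp zu=-w-\lambda\ge\frac\delta{8\lambda}-\lambda\ge\frac6\delta.
\]
It follows that $2q=2\sqrt{2\pi}f\le\delta f|\dotp zu|$. By \eqref{eq:Rup}, $B\ge R>A+3\eta$.

\subsection{Proof of Theorem \ref{th:eff}}

The following lemma reduces the theorem to statements about $L_g$.

\begin{lemma}\label{lem:red}
Let $P$ be regular and $k>0$.

\noindent\textup{(i)} If $\min_{s\in[0,1]}L_g(sz)<L_g(z)$ for all $g\in\mathcal G$ and all $\|z\|_\Sigma=k$, then $\kappa_m(P)\le k$.

\noindent\textup{(ii)} If $L_g(z_0)<\min_{\|z\|_\Sigma\le k}L_g(z)$ for some $g\in\mathcal G$ and some $z_0$, then $\kappa_m(P)\ge k$.
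\end{lemma}

\begin{remark}\label{rem:pitman}
For $d=1$ we have $L_g(z)=|W(1,0)-f(1,0)z|$. If the variance is $1$ and $f(1,0)>0$, the lemma gives $\kappa_m(P)=\max_gW(1,0)/f(1,0)$. The maximal numerator is $\sqrt m$ times the standard deviation of $\PP(S_1\ge0\mid X_1)$. Thus $\kappa_m(P)$ is the classical asymptotic standard deviation of the estimator \cite{Serfling}.
\end{remark}

\emph{The lower bounds in (c).} If $\|z\|>10/3$, then \eqref{eq:flower} gives $L_g(z)>1/2\ge L_g(0)$. Hence $\kappa_m(P)\le10/3$.

Next, let $\|z\|=1+\delta$ and $z'=(1+\delta)z$, with $m$ as in Theorem~\ref{th:gap}. Since $f(u,0)\ge\bar f(u)$, that theorem gives $L_g(z')\ge B>A$. Directions with $\dotp zu\ge0$ contribute at most $A$ to $L_g(z)$, and the other directions have $W(u,0)\le A$. Therefore
\[
L_g(z)\le\max\Big(A,\frac{L_g(z')+\delta A}{1+\delta}\Big)<L_g(z'),
\]
and $\kappa_m(P)\le(1+\delta)^2$. For large $m$, take $\delta=C(\log m)^{-1/5}$.

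\emph{Part (d).} Let $\|u\|=1$. By Plancherel's identity and $|\varphi|\le1$,
\[
\int\varphi^2d\omega\le\min\big(M\sqrt m,\ 1/(\sqrt{2\pi}\tau)\big).
\]
Together with \eqref{eq:flower} and $M\ge12^{-1/2}$, this gives $\int\varphi^2d\omega\le5M\sqrt m\,f$. By H\"older's inequality,
\[
\int|\varphi|^{m-1}d\omega\le f^{\frac{m-3}{m-2}}\Big(\int\varphi^2d\omega\Big)^{\frac1{m-2}}\le\big(5M\sqrt m\big)^{\frac1{m-2}}f.
\]
The claim follows from Corollary~\ref{cor:smooth} and Lemma~\ref{lem:red}(i).

\emph{Part (b).} Let $\chi(x)=\E\cos xX$ and $\alpha(x)=\arccos|\chi(x)|$. Jensen's inequality for the convex function $y\mapsto\cos\min(\sqrt y,\pi)$ shows that $\alpha(x)\le x$ for $x\ge0$. Also, $|\E g(X)\sin xX|\le(1-\E\cos^2xX)^{1/2}\le\sin\alpha(x)$. By \eqref{eq:W}, for $k\ge1$,
\begin{gather*}
W(1,0)-kf(1,0)\le\frac{\sqrt m}\pi\int_0^\infty h_x(\alpha(x))\,dx,\\
h_x(\alpha):=\cos^{m-1}\alpha\,\Big(\frac{\sin\alpha}x-k\cos\alpha\Big).
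\end{gather*}
If $0\le\alpha\le x\le x_0:=m^{-1/4}$, then
\[
xh_x'(\alpha)=\cos^{m-2}\alpha\,\big[1-m\sin\alpha(\sin\alpha-kx\cos\alpha)\big]\ge\cos^{m-2}\alpha\,\Big[1-\frac{m\alpha^4}3\Big]\ge0.
\]
So $h_x(\alpha(x))\le h_x(x)$ for $x\le x_0$. For any $x>0$, positivity of $h_x(\alpha)$ requires $\tan\alpha>x$, whence $h_x\le x^{-1}(1+x^2)^{-(m-1)/2}$. The integral is thus at most
\[
\int_0^{x_0}\cos^mx\,\Big(\frac{\tan x}x-k\Big)dx+O(e^{-c\sqrt m}).
\]
Since $\tan x/x=1+x^2/3+O(x^4)$, Laplace's method shows that this is negative for $k=1+\frac1{3m}+Cm^{-2}$ and large $m$. Hence $\kappa_m(P)\le k$.

Conversely, let $X$ be a random sign plus $\sigma Z$, where $\sigma^2=8\log(m)/m$. Then $\chi(x)=e^{-\sigma^2x^2/2}\cos x$. Choosing a linear $g$ gives
\[
\kappa_m(P)\ge\frac{\int-x^{-1}\chi'\chi^{m-1}dx}{(1+\sigma^2)\int\chi^mdx}
=1+\frac{\int(x^{-1}\tan x-1)\chi^mdx}{(1+\sigma^2)\int\chi^mdx}.
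\]
The range $|x|>1$ contributes $O(m^{-4})$ to the last two integrals. By Laplace's method, the right side is $1+\frac1{3m}+O(m^{-2}\log m)$.

\emph{Part (a) and the upper bound in (c).} Let $\xi$ be a regular univariate variable with variance $1$ and $f(1,0)>0$. Fix $g$ and put $k_0=W(1,0)/f(1,0)$. Consider $X=(\xi,\sigma G)$ with independent $\xi,\sigma,G$, where $G$ is standard normal in $\R^{d-1}$ and $\log\sigma$ is uniform on $[0,T]$. This law is regular, and we regard $g$ as a function of the first coordinate.

The function $r(\tau)=W(1,\tau)-k_0f(1,\tau)$, computed for $\xi$, is continuous and vanishes at $0$ and $\infty$. With $\bar\sigma^2=m^{-1}\sum_{i\le m}\sigma_i^2$,
\[
L_g(k_0e_1)=\sup_{s>0}|\E r(s\bar\sigma)|.
\]
This tends to $0$ as $T\to\infty$, because $\log\bar\sigma$ is within $\log m$ of a variable with density at most $m/T$. On the other hand, $L_g(z)\ge f(1,0)|k_0-z_1|$. By Lemma~\ref{lem:red}(ii), $\sup_P\kappa_m(P)\ge k_0$ in dimension $d$. This proves the upper bound in (c).

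For odd $m$, let $\xi$ be a standardized random sign with Gaussian noise tending to zero, and let $g(x)=x$. Then $W(1,0)=\frac12\E|S_1|$ stays bounded away from zero, while $f(1,0)\to0$. Thus $k_0\to\infty$, which proves (a).

\emph{Part (e).} Let $p=\log(m)/(4m)$ and $\rho=m^{-6}$. Take a standard normal $G\in\R^d$ and an independent Bernoulli$(p)$ variable $\iota$, and put
\[
X=\big((\iota+\rho(1-\iota))G_1,G_2,\dots,G_d\big).
\]
Its standardized marginals have densities at most $1/\rho$. The function $g(X)=\E[\iota G_1/2+(1-\iota)G_2\mid X]$ is odd and satisfies $\E g^2\le1-3p/4$. Conditioning on the Bernoulli variables gives $\sqrt{2\pi m}\,L_g(z)=\max_uR_z(u)$, where
\[
R_z(u)=\E\,\frac{Ku_1/2+(m-K)u_2-m\dotp zu}{\big((K+(m-K)\rho^2)u_1^2+m\sum_{j\ge2}u_j^2\big)^{1/2}},\qquad K\sim\mathrm{Bin}(m,p).
\]
By the Cauchy--Schwarz inequality,
\[
\max_uR_{e_2}(u)\le\E\sqrt{K/4+K^2/m}\le\tfrac12\E\sqrt K+\E K^{3/2}/m.
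\]
Suppose that $L_g(z)\le L_g(e_2)$, and note that $\PP(K=0)\ge\frac12m^{-1/4}$. For large $m$, testing $u=\pm e_2$ gives $|1-z_2|\le1$, and testing $u=\pm e_1$ gives $|z_1|\le\rho$. For $u=e_1\pm m^{-3}e_2$, with the sign of $1-z_2$, we then have
\[
R_z(u)=\tfrac12\E\sqrt K+\PP(K=0)\sqrt m\,|1-z_2|+O(m^{-2}).
\]
Consequently $\|z\|_\Sigma\ge|z_2|\ge1-Cm^{-5/4}\log^{3/2}m$. Rescaling $g$ and $z$ by $(1-3p/4)^{-1/2}\ge1+3p/8$ and applying Lemma~\ref{lem:red}(ii) proves (e).

\subsection{Proof of Theorem \ref{th:finite}}

We use the following non-asymptotic form of the moderate deviation principle.

\begin{lemma}\label{lem:lin}
For $\zeta\in(0,1)$ there is $C_\zeta$ with the following property. If $t\ge C_\zeta d$ and $tm^2/N\le1/C_\zeta$, then with probability at least $1-e^{-t}$ there is a centered function $g$ with $\E g^2\le1$ such that
\[
\big|U_{N,m}(u,x)-\PP(S_u\ge x)-\theta\,\E[Y_gI\{S_u\ge x\}]\big|\le\zeta\theta\quad\text{for all }u,x.
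\]
\end{lemma}

Here $g$ depends on the sample and is held fixed inside the expectation. We define $W$ through the odd part of $g$, since the even part does not contribute to it.

Fix $\delta\in(0,1/2]$ and take $q_0,\eta$ from Theorem~\ref{th:gap}. Let $k_0=2$ in part (a) and $k_0=1$ in part (b). For $x>0$ put $\Pi(x)=\PP(|S_u|<x)$. We claim that
\begin{equation}\label{eq:drift}
\tfrac12\Pi(x)\ge\min\Big(\frac{1-\delta}{k_0}\,\bar f(u)\,x,\ \frac{\delta q_0^2}{11}\Big).
\end{equation}
Since $\Pi$ is nondecreasing and $\tau f=q/\sqrt{2\pi}$, it suffices to prove that $\Pi(x)\ge2(1-\delta)fx/k_0$ whenever $q\ge q_0$ and $x\le\delta q_0\tau$.

In case (a), use $\varphi^m\ge0$ and the bound $(\sin y/y)^2\ge e^{-y^2}$ for $|y|\le1$. They give
\begin{align*}
\Pi(x)\ge\E\Big(1-\frac{|S_u|}x\Big)_+&=\frac x{2\pi}\int\Big(\frac{\sin(sx/2)}{sx/2}\Big)^2\varphi^mds\\
&\ge x\big(f-\omega\{|s|>2/x\}\big)\ge xf\Big(1-\frac{x^2}{4\tau^2q}\Big).
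\end{align*}
In case (b), $\Pi$ is concave, because convolution preserves symmetric unimodality. Let $V$ be a Rayleigh variable, so that $\E V=\sqrt{\pi/2}$. Then $q=\E\Pi(\tau V)\le\Pi(x)(1+\sqrt{\pi/2}\,\tau/x)$, and so $\Pi(x)\ge2fx/(1+\delta)$. This proves \eqref{eq:drift}.

Replacing $t$ by $\max(t,C_\zeta d)$ accounts for the term $C_\eps\sqrt{d/N}$. We may therefore work on the event of Lemma~\ref{lem:lin}, with $\zeta=\eta/4$, and with $\theta$ as small as we wish in terms of $\delta$. For $x>0$, the function $I\{S_u\ge x\}-\frac12-\frac12\sgn S_u$ has $L_2$ norm at most $\Pi(x)^{1/2}$. Using $\theta\Pi^{1/2}\le\delta\Pi/2+\theta^2/(2\delta)$, we get
\[
U_{N,m}(u,x)\le\tfrac12+\theta\big(W(u,0)+\eta/3\big)-\tfrac12(1-\delta)\Pi(x).
\]
Let $y$ be a balanced deepest point, and put
\[
z=\frac{(1-\delta)^2\sqrt m}{k_0(1+\delta)\theta}\,y,\qquad U(u)=U_{N,m}\big(u,\sqrt m\dotp yu\big).
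\]
By \eqref{eq:drift}, whenever $\dotp zu>0$,
\begin{equation}\label{eq:mass}
U(u)\le\tfrac12+\theta\Big(W(u,0)-\min\big\{(1+\delta)\bar f(u)\dotp zu,\,2\big\}+\eta/3\Big).
\end{equation}
Suppose that $\|z\|\ge1+\delta$. One of the open half-spaces in the definition of a balanced point contains the origin. Its complement gives a direction $u_0$ with $\dotp z{u_0}>0$ and $U(u_0)\ge1-D_{N,m}(y)$. Hence $U(u_0)+U(u_1)\ge1$ for every direction $u_1$.

However, since $W$ is odd in $u$, Theorem~\ref{th:gap} provides $u_1$ with $\dotp z{u_1}>0$ and
\[
\sum_{j=0,1}\Big(W(u_j,0)-(1+\delta)\bar f(u_j)\dotp z{u_j}\Big)<-\eta.
\]
As $|W|\le1/2$, this remains true after the truncation at $2$ in \eqref{eq:mass}. Thus $U(u_0)+U(u_1)<1$, a contradiction. We conclude that $\|y\|\le k_0\big(\frac{1+\delta}{1-\delta}\big)^2\sqrt{2t/N}$, which proves (a) and (b).

For (c), choose $\max(k,0)<k'<2s<2$ and put $h=mk'\sqrt{2t/N}$. Let $P$ and $P'$ be the laws of $Z$ and $Z+s\sqrt{2t/N}$, each rounded to the nearest point of $h\mathbb Z$. The variance of $P$ tends to $1$, and $N\,\mathrm{KL}(P'\|P)\le s^2t$. Under $P'$, a Riemann sum gives $\PP(S_1=0)\sim k'\theta/\sqrt{2\pi}$. Expanding the Gaussian likelihood ratio gives $\E\sgn S_1\sim2s\theta/\sqrt{2\pi}$. So $\PP(S_1>0)-\frac12$ is asymptotic to a positive multiple of $\theta$, and $\theta\gg N^{-1/2}$.

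By (F1), with probability tending to $1$ under $P'$, more than half of the subsample means are at least $h/m$. On this event every deepest point is at least $h/m=k'\sqrt{2t/N}$. Now (F6) gives the claim.

\subsection{Proof of Lemma \ref{lem:smooth}}

We omit $u$ from the notation. Write $m=2n$ and group the observations in pairs, so that $(S_u,Y_g)$ is a sum of $n$ i.i.d.\ symmetric vectors. Replace $n$ by an independent Poisson variable $K$ of mean $n$, and mark the resulting objects with a star.

\emph{Step 1: comparison.} The characteristic function of $S^*$ is $e^{n(\varphi^2-1)}$, and $|x^n-e^{n(x-1)}|\le1/n$ on $[0,1]$. Hence $|q-q^*|\le1/n$. Also, $\E(Y_g-Y^*)^2\le n^{-1/2}$.

Adding $j$ terms to a sum of $k$ terms and $\tau Z$ changes the sign with probability at most $C\sqrt{j/(k+j)}$; compare \cite{Peres}. To see this, let $B_0$ be the sum of the added terms, and split off $r=\lfloor k/j\rfloor$ block sums $B_1,\dots,B_r$ of $j$ terms each. The number $l$ of blocks with $|B_i|\ge|B_0|$ stochastically dominates a uniform variable on $\{0,\dots,r\}$. A change of sign requires that $B_0\ne0$ and that the original sum lie in $[-|B_0|,|B_0|]$. By (F5), applied to the signs of the blocks, this has probability at most $C\,\E(l+1)^{-1/2}\le C(r+1)^{-1/2}$.

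Consequently, the signs of $S_u+\tau Z$ and $S^*+\tau Z$ differ with probability at most $Cn^{-1/4}$. By the Cauchy--Schwarz inequality, $|W-W^*|\le Cm^{-1/8}$ for all $\tau\ge0$.

\emph{Step 2: the Poisson model.} Let $V(\tau)=\E[(Y^*)^2\mid S^*+\tau Z=0]$. For $0<\sigma<\tau$, put
\[
T=S^*+\sigma Z,\quad y(T)=\E[Y^*\mid T],\quad\rho^2=\tau^2-\sigma^2,\quad h(T)=e^{-T^2/(2\rho^2)}.
\]
Gaussian convolution gives $\E h=(\rho/\tau)q^*(\tau)$ and $\E[(Y^*)^2h]=V(\tau)\E h$. Lemma~\ref{lem:gin} says that $\E[(Y^*)^2\mid T]\ge y(T)^2+V(\sigma)$, so
\[
\E[y^2h]\le\big(V(\tau)-V(\sigma)\big)\E h.
\]
In particular $V$ is nondecreasing, and $0\le V\le\E(Y^*)^2\le1$. Furthermore,
\[
W^*(\sigma)-W^*(\tau)=\E\big[y(T)\sgn(T)\,\bar\Phi(|T|/\rho)\big],
\]
where the normal tail satisfies $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:budget}
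|W^*(\sigma)-W^*(\tau)|\le\tfrac12q^*(\tau)\sqrt{V(\tau)-V(\sigma)}.
\end{equation}
As $\sigma\to0$ we have $W^*(\sigma)\to W^*(0)$. Together with Step 1, this proves (i).

For (ii), put $r=\lambda/10$, $L=\lceil r^{-2}\rceil$ and $q_1=r^{L+1}/2$. By Step 1, it suffices to find $\tau$ with $q^*(\tau)\ge2q_1$ and $|W^*(0)-W^*(\tau)|\le rq^*(\tau)$. If $\PP(S^*=0)\ge2q_1$, every sufficiently small $\tau$ works. Otherwise, choose $\tau_k$ with $q^*(\tau_k)=r^k$ for $1\le k\le L+1$. Since $V$ is monotone with values in $[0,1]$, some $k\le L$ has $V(\tau_k)-V(\tau_{k+1})\le r^2$. Applying \eqref{eq:budget} on $(0,\tau_{k+1})$ and on $(\tau_{k+1},\tau_k)$ gives
\[
|W^*(0)-W^*(\tau_k)|\le\tfrac12r^{k+1}+\tfrac12r^{k+1}=rq^*(\tau_k).
\]

\subsection{Proof of Lemma \ref{lem:lin}}

It suffices to obtain the error $C\zeta\theta$. Choose an $L_2$ $\zeta$-net $h_1,\dots,h_n$ of the kernels $I\{S_u\ge x\}$. By (F2), we may assume that $\log(2n)\le\zeta^2t$. Passing from a kernel to its nearest net point changes $\E[Y_gh]$ by at most $\zeta$. By (F2) and Markov's inequality, it changes the centered U-process by at most $C(\zeta\theta+\theta^2)$, outside an event of probability $e^{-t}/3$. So we only need to treat the net.

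For a kernel $h$ in the net, let $U$ be its U-statistic and $h^{(1)}(X_1)=\E[h\mid X_1]-\E h$. The $i$-th martingale difference of $U-\E h-\frac mN\sum_ih^{(1)}(X_i)$ is a conditional expectation of
\[
U-\E[U\mid X_j,\ j\ne i]-\frac mNh^{(1)}(X_i).
\]
Given $X_i$, this variable is $m/N$ times a centered U-statistic of order $m-1$ with a kernel bounded by $1$. By (F1) and (F4), the remainder has $L_p$ norm at most $Cpm^{3/2}/N$. Take $p=3t$. Outside an event of probability $e^{-t}/3$, all $n$ remainders are then at most $C\theta\sqrt{tm^2/N}\le\zeta\theta$.

It remains to treat the linear terms $\sqrt mP_NF_j$, where $F_j=\sqrt m\,h_j^{(1)}$ and $P_N$ is the empirical measure. Here $|F_j|\le\sqrt m$ and $\|F_j\|_2\le1/2$, and $\E[Y_gh_j]=\E gF_j$ for centered $g$. Let $\mathcal F$ be the absolutely convex hull of the $F_j$, and put $s=\sqrt{2t/N}$. By the minimax theorem, with $g$ ranging over the unit ball of the span of the $F_j$,
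\[
\min_g\max_j|P_NF_j-s\,\E gF_j|=\max_{F\in\mathcal F}\big(P_NF-s\|F\|_2\big).
\]
Bernstein's maximal inequality gives $\E\max_{\mathcal F}P_NF=\E\max_j|P_NF_j|\le C\zeta s$. Apply (F3) to the classes $\{F\in\mathcal F:\|F\|_2\le k\zeta\}$, $1\le k\le\lceil1/\zeta\rceil$, with $t+\log(6/\zeta)$ in place of $t$. Outside an event of probability $e^{-t}/3$, the right side of the last display is at most $C\zeta s$. Since $\sqrt m\,s=\theta$, the lemma follows.

\subsection{Proof of Lemma \ref{lem:red}}

Let $\vartheta=\sqrt{2t/N}$. By regularity, uniformly over unit vectors $u$, bounded $x$ and centered $g$ with $\E g^2\le1$,
\begin{align*}
\PP(S_u\ge\theta x)&=\tfrac12-\theta xf(u,0)+o(\theta),\\
\E[Y_gI\{S_u\ge\theta x\}]&=W(u,0)+o(1).
\end{align*}
Thus, on the event of Lemma~\ref{lem:lin} and for large $N$, some $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:depth}
\big|D_{N,m}(\vartheta z)-\tfrac12+\theta L_g(z)\big|\le2\zeta\theta
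\end{equation}
for all $z$ in any prescribed bounded set.

(i) The functions $W(\cdot,0)$, $g\in\mathcal G$, form a compact set in the uniform norm on the sphere. Indeed, $u\mapsto\sgn S_u$ is continuous in $L_2$, and $\mathcal G$ is weakly compact. The difference $L_g(z)-\min_sL_g(sz)$ is therefore bounded below by a positive constant when $\|z\|=k$. For small $\zeta$, \eqref{eq:depth} shows that each point $y$ of norm $k\vartheta$ is strictly less deep than some point of the segment $[0,y]$. Depth is quasi-concave, so no point $ry$ with $r\ge1$ is deepest.

(ii) By continuity, we may assume that $g$ is bounded and $\E g^2<1$. Draw the sample from $(1+\vartheta g)P$. Its Kullback--Leibler divergence from the original sample is $(\E g^2+o(1))t$. The expectation of $U_{N,m}(u,x)$ becomes
\[
\PP(S_u\ge x)+\theta\,\E[Y_gI\{S_u\ge x\}]+O(\theta^2).
\]
By the Vapnik--Chervonenkis bound and Hoeffding's representation, the fluctuations around this expectation are $O_P(N^{-1/2})=o_P(\theta)$, uniformly in $(u,x)$. Hence \eqref{eq:depth} holds for this $g$, and any fixed $\zeta$, with probability tending to $1$. For small $\zeta$, it implies that $\vartheta z_0$ is deeper than every point of norm at most $k\vartheta$. By (F6), this event has probability greater than $e^{-t}$ under $P$ for large $N$.

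\end{document}
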